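\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\dx}{\partial_x}
\newcommand{\dt}{\partial_t}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\out}{_{\mathrm{out}}}
\newcommand{\In}{_{\mathrm{in}}}
\newcommand{\bj}{{\bar\jmath}}

\title[Synchronization from one measurement point]{One measurement point allows synchronization of an observer for the Euler equations near rest on generic networks with fluctuating inflow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider state estimation for the barotropic Euler equations on a pipe network, with or without quadratic friction.
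For the linearization at rest, an observer needs a measurement point in every cycle.
We show that for the nonlinear equations a single boundary node suffices, however many cycles there are, if the known signal entering at this node contains an arbitrarily weak random fluctuation.
The result holds for classical solutions that are $C^1$-close to rest and have $C^{1,1}$ initial data, for networks with generic pipe lengths and without self-loops, and for pressure laws with $2p'+\rho p''>0$.
If the offtakes at the other nodes are known and of class $C^{1,1}$, a record of finite length determines the state, with a H\"older estimate.
An observer fitted to this record therefore synchronizes in finite time.
After that time the same measurement determines, with a fixed delay, unknown $C^{1,1}$ offtakes at all nodes.
The proof rests on an observability inequality in terms of the travel times of echoes.
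\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with the number of measurement points needed to reconstruct the flow in a gas network.
The reconstruction is done by an observer, that is, by a copy of the model that is supplied with the measured data.
One speaks of synchronization if the state of the observer approaches the true state.

Giesselmann and Kunkel \cite{GK} determined this number for a nodal observer for the linear wave equation.
Without friction, measurements at all boundary nodes suffice on a tree, and each cycle requires one further measurement point, since a flow that circulates in a cycle sends no wave to the boundary.
The wave equation serves there as a simplified model of gas flow.
We ask whether the count persists for the Euler equations themselves.

Let us recall what is known.
For networks of strings, exact controllability and observability hold on trees if all boundary nodes but one are used, and cycles are an obstruction \cite{LLS,DZ}.
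The corresponding geometric condition for distributed observations is given in \cite{ADJL}.
One node gives observability in weakened norms if no eigenfunction is hidden from it \cite{DZ}.
For linearized gas flow on a network with a cycle this hypothesis fails for all pipe lengths, because of the circulations.
Among nonlinear models, quasilinear wave equations on trees are observable from all boundary nodes but one \cite{GuLi}.
A nodal observer for a semilinear gas model, with measurements at many inner nodes, is analysed in \cite{GGK1}.
Observers for the Euler equations with distributed measurements are studied in \cite{GGK2,CG}.
In these nonlinear results the measurements already suffice for the linearized problem.

The main result of this paper is that one boundary node suffices for the Euler equations, provided that the incoming signal fluctuates (Theorem~\ref{thm:main}).
The fluctuation is the integral of a path of a Brownian or fractional Brownian motion, with any nonzero amplitude.
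Almost every path works simultaneously for all solutions that are $C^1$-close to rest and have $C^{1,1}$ initial data and known $C^{1,1}$ offtakes.
The network must have generic pipe lengths and no self-loops, and the pressure law must satisfy $2p'+\rho p''>0$.
The state depends H\"older continuously on the measurement, and every exponent below one is reached by a suitable fluctuation.
Moreover, the offtakes need to be known only during an initial phase. Afterwards the one measurement determines all of them, with a fixed delay (Theorem~\ref{thm:offtakes}).

The reason is that every junction and every cycle returns an echo of the fluctuation, and the travel time of an echo depends on the flow that it crosses.
We show that finitely many of these travel times, as functions of the time of emission, can be read off from the measurement, and that together with the measurement they determine the state.

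Several ideas are taken from other settings.
Nonlinearity is used to overcome a linear obstruction in Coron's return method \cite{Coron} and in inverse problems \cite{KLU}; see also \cite{UYZ} for an inverse problem for the Euler equations.
Inputs that distinguish all distinguishable states of a finite-dimensional system appear in \cite{Sussmann}.
Flows are inferred from travel times in acoustic tomography \cite{MW}, and random sources are used for imaging in \cite{GP,HLO}.
Paths in a graph are separated by incommensurable lengths in \cite{GS}.

Section~\ref{sec:model} introduces the model and the observer.
In Section~\ref{sec:echo} we prove the observability inequality for travel times.
In Section~\ref{sec:sync} we recover the travel times from the measurement and deduce synchronization.
Section~\ref{sec:off} treats unknown offtakes.

\section{Model equations and observer system}\label{sec:model}
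Let $G=(\V,\E)$ be a finite connected graph, possibly with parallel edges.
The edge $e$ is identified with $[0,\ell^e]$, and $L:=\sum_e\ell^e$.
We write $\E(\nu)$ for the set of edges at the node $\nu$.
The measurement is taken at a fixed node $\nu_0$ of degree one.
We assume the following.
\begin{itemize}
\item[(G1)] No edge joins a node to itself, and no node has degree two.
\item[(G2)] If $n,n'\in\mathbb N_0^{\E}$ satisfy $\sum_en_e\ell^e=\sum_en'_e\ell^e\le2L$, then $n=n'$.
\end{itemize}
Two pipes that meet at a node of degree two are regarded as one pipe.
Condition (G2) locally excludes finitely many hyperplanes, so it holds on an open dense set of lengths of full measure.

On each edge the density $\rho$ and the velocity $v$ satisfy
\[
\dt\rho+\dx(\rho v)=0,\qquad \dt v+v\,\dx v+\rho^{-1}\dx p(\rho)=-\gamma|v|v
\]
with $\gamma\ge0$.
The pressure law is smooth near a density $\rho_0>0$, and time is scaled such that $p'(\rho_0)=1$.
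We assume
\begin{equation}\label{eq:gnl}
k:=\tfrac12\rho_0p''(\rho_0)>-1 .
\end{equation}
This is the usual condition of genuine nonlinearity. It holds for isothermal and isentropic gases.
With $c=\sqrt{p'(\rho)}$, the Riemann invariants $R_\pm=\int_{\rho_0}^\rho\sqrt{p'(r)}\,r^{-1}dr\pm v$ solve
\begin{equation}\label{eq:sys}
\dt R_\pm+(v\pm c)\,\dx R_\pm=\mp\gamma|v|v .
\end{equation}
At every node $\nu\ne\nu_0$, including the other boundary nodes, we require
\begin{equation}\label{eq:cc}
\sum_{e\in\E(\nu)}s^e(\nu)\rho^ev^e=q_\nu(t),\qquad \Pi(\rho^e,v^e)=\Pi(\rho^f,v^f),\quad e,f\in\E(\nu).
\end{equation}
Here $s^e(\nu)=1$ if $e$ ends at $\nu$ and $s^e(\nu)=-1$ otherwise, and $q_\nu$ is the offtake.
The function $\Pi$ is either the pressure $p(\rho)$ or the total enthalpy $v^2/2+\int_{\rho_0}^\rho p'(r)r^{-1}dr$.
Let $R\out$ and $R\In$ denote the invariants that leave and enter a node.
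Near rest, \eqref{eq:cc} is equivalent to $R\out=\Psi_\nu(R\In,q_\nu)$ with a smooth map $\Psi_\nu$.
Its linearization in $R\In$ is the orthogonal map used in \cite{GK},
\begin{equation}\label{eq:lincc}
R^e\out=-R^e\In+\tfrac2{|\E(\nu)|}\sum_{f\in\E(\nu)}R^f\In .
\end{equation}
At $\nu_0$ we have the boundary condition and the measurement
\begin{equation}\label{eq:bc}
R\out(t,\nu_0)=b(t),\qquad y^R(t):=R\In(t,\nu_0).
\end{equation}
We call \eqref{eq:sys}, \eqref{eq:cc}, \eqref{eq:bc} the \textbf{original system}.
The signal $b$ is known and has the form
\begin{equation}\label{eq:input}
b(t)=b_0(t)+a\int_0^tB(s)\,ds,\qquad a\neq0 .
\end{equation}
Here $B$ is a path of a fractional Brownian motion of index $\theta\in(0,\frac12]$.
This is the continuous centred Gaussian process on $[0,\infty)$ with $B(0)=0$ and $\mathbb E|B(t)-B(s)|^2=|t-s|^{2\theta}$.
Almost every path is locally of class $C^{\theta'}$ for all $\theta'<\theta$.
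We set $B(t)=0$ for $t<0$.

A solution on $[0,T]$ is called \emph{$\eta$-small} if $R_\pm$ have $C^1$-norm at most $\eta$ on each set $[0,T]\times[0,\ell^e]$.
It is called \emph{$(\eta,M)$-admissible} if, in addition, \eqref{eq:input} holds and $\dx R_\pm(0,\cdot)$, $q_\nu'$ and $b_0'$ are Lipschitz continuous with constant $M$.
For given $T$ and $\eta$, all data that are sufficiently small in $C^1$ and $C^1$-compatible generate a unique $\eta$-small solution \cite{LiJin}.
The fluctuation does not affect compatibility, since $B(0)=0$.

The \textbf{observer system} for $S_\pm$ consists of the same equations, with the same $b$ and $q_\nu$.
In \cite{GK} the initial state of the observer is arbitrary.
Here it is selected at time $T$ by means of the record.
Given $\tilde y$ with $\|\tilde y-y^R\|_{L^\infty(0,T)}\le\varepsilon$, we take any $(\eta,M)$-admissible solution $S$ with
\begin{equation}\label{eq:fit}
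\|y^S-\tilde y\|_{L^\infty(0,T)}\le\varepsilon ,
\end{equation}
and continue it for $t>T$.
Such a solution exists if $R$ is admissible, because $R$ is one.
Throughout, we write $\delta:=R-S$, $|\delta|:=|\delta_+|+|\delta_-|$ and $Y:=y^R-y^S$.

\section{Observability from echo times}\label{sec:echo}

\subsection{Examples: No synchronization without excitation or with symmetry}
Let $\gamma=0$, $b=0$ and $q_\nu=0$.
Give the gas a small constant velocity $v_*$ around a cycle, with the density $\rho_*$ defined by $\Pi(\rho_*,v_*)=\Pi(\rho_0,0)$, and leave it at rest elsewhere.
This is a stationary solution with $y^R=0$.
So the counterexample of \cite{GK} survives in the nonlinear system, and some excitation is necessary.

Next, suppose that two parallel pipes have the same length.
Exchanging their states turns a solution into another solution with the same measurement, whatever $b$ is.
The same is true for the reflection of a pipe that joins a node to itself.
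So some conditions on the network are necessary as well.

\subsection{Routes and travel times}
An \emph{arc} $j$ is an edge with a direction of travel.
We write $\ell_j$ for its length and $\bj$ for the opposite arc.
On an arc, $x\in[0,\ell_j]$ is the distance from its origin, and $R_j$ is the invariant that travels along it.
Then \eqref{eq:sys} becomes
\begin{equation}\label{eq:arc}
\dx R_j+\sigma(R_j,R_\bj)\,\dt R_j=F(R_j,R_\bj).
\end{equation}
Here $F\in C^{1,1}$ satisfies $F(0)=0$ and $DF(0)=0$, and $\sigma$ is smooth with
\[
\sigma(R_j,R_\bj)=1-\alpha R_j-\beta R_\bj+O(|R|^2),\qquad \alpha=\tfrac{k+1}2>0,\quad\beta=\tfrac{k-1}2 .
\]

A \emph{route} $w=j_1\dots j_n$ is a sequence of consecutive arcs that meets $\nu_0$ at most at its two ends.
We write $|w|=\sum_i\ell_{j_i}$, and $\bar w$ for the reversed route.
An \emph{echo} is a nonempty route from $\nu_0$ to $\nu_0$.
The characteristics of $R_j$ are given by $dt/dx=\sigma$.
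If we start at time $s$ and follow them along $w$, we arrive at a time $\varphi_w^R(s)$.
For $\eta$-small solutions and routes of bounded length,
\[
\varphi_w^R(s)=s+|w|+O(\eta),\qquad(\varphi_w^R)'(s)=1+O(\eta).
\]

By (G2) there is a unique shortest route $A_\nu$ from $\nu_0$ to each node $\nu$.
These routes form a spanning tree.
To an arc $j$ from $\nu$ to $\nu'$ we assign the echo
\[
w_j:=A_\nu\,j\,\bar A_{\nu'} .
\]
Then $|w_j|\le2L$ and $w_\bj=\bar w_j$.
If $j$ lies on the tree, then $w_j=\bar w_j$ runs to a node and straight back.
Otherwise $w_j$ runs along a \emph{stem}, once around a cycle, and back along the stem.

Let $R$ and $S$ be $\eta$-small solutions of \eqref{eq:sys}.
Subtracting the equations \eqref{eq:arc} gives
\begin{equation}\label{eq:along}
\tfrac{d}{dx}\delta_j=O(\eta|\delta|)\quad\text{along the characteristics of }R_j .
\end{equation}
Let $\Gamma_w(s)$ be the broken characteristic of $R$ along $w$ that starts at time $s$.
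We define
\[
X_w(s):=\int_{\Gamma_w(s)}(\alpha\delta_j+\beta\delta_\bj)\,dx ,
\]
where $j$ stands for the arc that is being traversed.
Let $d$ be the time by which the corresponding characteristic of $S$ lags behind that of $R$.
It starts at zero and satisfies $d'=\alpha\delta_j+\beta\delta_\bj+O(\eta|\delta|)+O(\eta|d|)$ along $\Gamma_w(s)$.
By Gronwall's lemma, for $|w|\le2L$,
\begin{equation}\label{eq:delay}
\varphi_w^S(s)-\varphi_w^R(s)=X_w(s)+O\Big(\eta\int_{\Gamma_w(s)}|\delta|\,dx\Big).
\end{equation}

\subsection{Observability inequality for networks with cycles}
If the travel times of the echoes $w_j$ agree for $R$ and $S$, then the delays $X_j$ are, up to small errors, differences of a potential on the nodes.
By conservation of mass, such differences are almost orthogonal to $\delta$.
On the other hand, the pairing of $X_j$ with $\delta$ is coercive over long times because of \eqref{eq:gnl}.
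This gives the following inequality.

\begin{thm}\label{thm:obs}
There is $T_0$, depending only on $G$, $p$ and $\gamma$, with the following property.
For each $T\ge T_0$ there are $\eta,C_T>0$ such that any two $\eta$-small solutions with the same $b$ and $q_\nu$ satisfy
\[
\max_{0\le t\le T}\|\delta(t,\cdot)\|_{L^2(\E)}\le C_T\D,\qquad
\D:=\|Y\|_{L^2(0,T)}+\sum_j\|\varphi_{w_j}^R-\varphi_{w_j}^S\|_{L^2(J)},
\]
where $J:=[L,T-10L]$.
\end{thm}

\begin{proof}
In this proof $C$ is independent of $T$, while $C_T$ may depend on $T$.
We take $\eta$ small depending on $T$, and write $\varphi_w=\varphi_w^R$.

\emph{Step 1: Energy.}
Let $E(t):=\int_G(\delta_+^2+\delta_-^2)\,dx$ and $E_0:=E(0)$.
Let $m(t)^2$ be the sum of $E(t)$ and the squares of all nodal values of $\delta_\pm(t,\cdot)$.
At $\nu_0$ we have $\delta\out=0$ and $\delta\In=Y$.
At the other nodes $\delta$ satisfies \eqref{eq:lincc}, up to $O(\eta)$ times its incoming values.
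Integrating \eqref{eq:along} in time steps shorter than the travel time of every edge gives $\int_t^{t+2L}m^2\le CE(t)$ and $\int_0^Tm^2\le C_TE_0$.
Since \eqref{eq:lincc} is orthogonal, $E'=-Y^2+O(\eta m^2)$. Hence
\begin{equation}\label{eq:energy}
E_0-\D^2-C_T\eta E_0\le E(t)\le2E_0,\qquad0\le t\le T .
\end{equation}
We call a quantity a \emph{remainder} if its modulus is at most
\[
CE_0+C_T\eta E_0+C_TE_0^{1/2}\D .
\]
We put $I:=[3L,T-12L]$, $\hat p:=(\delta_++\delta_-)/2$ and $\hat v:=(\delta_+-\delta_-)/2$.

\emph{Step 2: The potential.}
Define $g_\nu:=X_{A_\nu}\circ\varphi_{A_\nu}^{-1}$, so that $g_{\nu_0}=0$.
Let $j$ be an arc from $\nu$ to $\nu'$.
Splitting the integrals that define $X$, we find
\begin{align*}
X_{w_j}\circ\varphi_{A_\nu}^{-1}&=g_\nu+X_j+X_{\bar A_{\nu'}}\circ\varphi_j,\\
X_{A_{\nu'}\bar A_{\nu'}}\circ\varphi_{A_{\nu'}}^{-1}&=g_{\nu'}+X_{\bar A_{\nu'}} .
\end{align*}
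The route $A_{\nu'}\bar A_{\nu'}$ is either empty or equal to $w_i$ for an arc $i$ of the tree.
Compose the second identity with $\varphi_j$ and subtract it from the first.
For $t\in I$ all times of emission that occur lie in $J$.
So \eqref{eq:delay} yields
\begin{equation}\label{eq:potential}
X_j=g_{\nu'}\circ\varphi_j-g_\nu+r_j,\qquad\|r_j\|_{L^2(I)}\le C\D+C_T\eta E_0^{1/2}.
\end{equation}
By \eqref{eq:energy}, the $L^2$-norm of $g_\nu$ on an interval of length $2L$ is at most $CE_0^{1/2}$.

\emph{Step 3: The pairing.}
We evaluate
\[
\mathcal I:=\sum_j\int_I\delta_j(t,0)X_j(t)\,dt
\]
in two ways.
First insert \eqref{eq:potential}.
In the term containing $g_{\nu'}\circ\varphi_j$, we use \eqref{eq:along} to replace $\delta_j(t,0)$ by $\delta_j(\varphi_j(t),\ell_j)$, and then substitute $t$ for $\varphi_j(t)$.
The Jacobian is $1+O(\eta)$, and the ends of $I$ move by at most $2L$.
Thus, up to a remainder, $\mathcal I$ equals
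\[
\sum_{\nu\ne\nu_0}\int_Ig_\nu(t)\sum_{e\in\E(\nu)}(\delta^e\In-\delta^e\out)(t,\nu)\,dt .
\]
The inner sum is $O(\eta m)$ by \eqref{eq:lincc}. Hence $\mathcal I$ is a remainder.

Secondly, insert the definition of $X_j$ and use \eqref{eq:along} to move the factor $\delta_j$ under the integral.
For fixed $x$, change the variable from the time of departure to the actual time.
Again only remainders arise.
The two arcs of an edge contribute $\alpha(\delta_+^2+\delta_-^2)+2\beta\delta_+\delta_-=2(\hat v^2+k\hat p^2)$.
We conclude that
\begin{equation}\label{eq:pairing}
\int_I\int_G(\hat v^2+k\hat p^2)\,dx\,dt\quad\text{is a remainder.}
\end{equation}

\emph{Step 4: Equipartition.}
This step is needed for $k\le0$.
We have $\dt\delta_\pm\pm\dx\delta_\pm=a_\pm\dx\delta_\pm+O(\eta|\delta|)$ with $\|a_\pm\|_{C^1}=O(\eta)$.
Test with a function $\phi$ that is $H^1$ on each edge, and integrate the term with $a_\pm$ by parts.
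This shows that the equations
\[
\dt\hat p+\dx\hat v=0,\qquad\dt\hat v+\dx\hat p=0
\]
hold with an error of at most $C\eta m\|\phi\|_{H^1}$.

Let $\mathcal H$ be the space of such $\phi$ that are continuous on $G$ and vanish at $\nu_0$.
Define $u(t)\in\mathcal H$ by $\int_G\dx u\,\dx\phi=\int_G\hat p\,\phi$ for all $\phi\in\mathcal H$.
Then $\dx^2u=-\hat p$ and $\|\dx u\|_{H^1}\le C\|\hat p\|_{L^2}$, and $\sum_es^e(\nu)\dx u^e=0$ at each $\nu\ne\nu_0$.
At these nodes $\sum_es^e(\nu)\hat v^e$ and the jumps of $\hat p$ are $O(\eta m)$.
At $\nu_0$ we have $\hat p=Y/2$.
Integration by parts therefore gives
\begin{align*}
\int_G\dt\dx u\,\dx\phi&=\int_G\hat v\,\dx\phi+O(\eta m\|\dx\phi\|_{L^2}),\qquad\phi\in\mathcal H,\\
\int_G\dx u\,\dt\hat v&=-\|\hat p\|_{L^2}^2+O(|Y|\,\|\hat p\|_{L^2})+O(\eta m^2).
\end{align*}
The first identity with $\phi=\dt u$ shows that $\|\dt\dx u\|_{L^2}\le\|\hat v\|_{L^2}+C\eta m$. Hence
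\[
\frac d{dt}\int_G\hat v\,\dx u\le\|\hat v\|_{L^2}^2-\|\hat p\|_{L^2}^2+C|Y|\,\|\hat p\|_{L^2}+C\eta m^2 .
\]
Since $|\int_G\hat v\,\dx u|\le CE_0$, the integral $\int_I\int_G(\hat p^2-\hat v^2)$ is bounded above by a remainder.

\emph{Step 5: Conclusion.}
With $k_*:=\min\{k,1\}\in(-1,1]$ we have
\[
(1+k_*)(\hat v^2+\hat p^2)\le2(\hat v^2+k\hat p^2)+(1-k_*)(\hat p^2-\hat v^2).
\]
By \eqref{eq:pairing} and Step 4, $\int_IE\,dt$ is a remainder.
Now \eqref{eq:energy} gives
\[
(T-15L-C-C_T\eta)E_0\le C_T\big(E_0^{1/2}\D+\D^2\big).
\]
Choose $T_0\ge15L+C+2$, and then $\eta$ with $C_T\eta\le1$.
The assertion follows from Young's inequality and \eqref{eq:energy}.
\end{proof}

\section{Synchronization of the observer for known offtakes}\label{sec:sync}
It remains to show that the measurement determines the travel times of the echoes $w_j$.
We fix $T\ge T_0$.
From now on the constants in $O(\eta)$ may depend on $G$, $p$, $\gamma$ and $T$, but not on $M$, $a$ or $B$.
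The constants in $O(h)$ may also depend on $M$.

\subsection{Propagation of the fluctuation}
The \emph{weight} $\omega(w)$ of a route is the product of the coefficients of \eqref{eq:lincc} at its intermediate nodes.
The factor at $\nu$ is $2/|\E(\nu)|-1$ if the route turns back there, and $2/|\E(\nu)|$ otherwise.
We have $\omega(\bar w)=\omega(w)$, and $\omega(w)\ne0$ by (G1).

All sums over routes below are restricted to length at most $2T$, so they are finite.
Let $\vartheta_w=\vartheta_w^R$ be the inverse of $\varphi_w=\varphi_w^R$ on $[\varphi_w(0),T]$, continued to $[0,T]$ by its tangent.
If no characteristic along $w$ arrives before time $T$, put $\vartheta_w(t):=t-\max\{|w|,T\}$.
In both cases $\vartheta_w(t)=t-|w|+O(\eta)$ in $C^1$.

\begin{lem}\label{lem:prop}
Let $R$ be $(\eta,M)$-admissible with $\eta$ small, and write $[f]:=f(t+h)-f(t)$ for $h>0$.
Then
\begin{equation}\label{eq:output}
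[(y^R)']=a\sum_{w\text{ echo}}\big(\omega(w)+O(\eta)\big)[B\circ\vartheta_w]+O(h).
\end{equation}
For a route $w=j_1\dots j_n$ with $|w|\le2L$,
\begin{equation}\label{eq:doppler}
[\log\varphi_w']=-a\alpha\sum_{i=1}^n\sum_{w'}\big(\ell_{j_i}\omega(w'j_i)+O(\eta)\big)[B\circ\vartheta_{w'}\circ\varphi_{j_1\dots j_{i-1}}]+O(h).
\end{equation}
The inner sum runs over all $w'$, possibly empty, for which $w'j_i$ is a route starting at $\nu_0$.
For $\theta'<\theta$, the functions $(y^R)'$, and $\varphi_w'$, $\vartheta_w'$ for $|w|\le2T$, have $C^{\theta'}$-bounds that depend on $R$ only through $M$, $a$ and $B$.
\end{lem}

\begin{proof}
Let $U_j:=\dt R_j$, and let the subscripts $1,2$ denote partial derivatives of $\sigma$ and $F$.
Let $t_j(x;s)$ be the characteristic on $j$ that starts at time $s$.
Differentiating the integral equations for $t_j$ and $R_j$ with respect to $s$ gives, along the characteristic,
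\begin{equation}\label{eq:riccati}
\tfrac d{dx}\log\partial_st_j=\sigma_1U_j+\sigma_2U_\bj,\qquad
\tfrac d{dx}U_j=(F_1-\sigma_1U_j)U_j+(F_2-\sigma_2U_j)U_\bj .
\end{equation}
The second equation also holds on characteristics that start on the initial line.
Following Lax \cite{Lax}, we use that $U_\bj$ is essentially a derivative along this curve:
\[
\tfrac d{dx}R_\bj=(\sigma+\bar\sigma)U_\bj-\bar F,
\]
where the bar on $\sigma$ and $F$ means that the two arguments are exchanged.

Consider two characteristics on $j$ at a distance $O(h)$, and let $\Delta$ denote differences between them at equal $x$.
Then $\Delta R=O(h)$, and therefore
\[
\Delta U_\bj=(\sigma+\bar\sigma)^{-1}\tfrac d{dx}\Delta R_\bj+O(h).
\]
An integration by parts shows that $\int f\,\Delta U_\bj\,dx=O(h)$ for every function $f(x)$ with bounded Lipschitz norm.
By \eqref{eq:riccati},
\[
\tfrac d{dx}\Delta U_j=f_1\Delta U_j+f_2\Delta U_\bj+O(h),
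\]
where $f_1=O(\eta)$, and $f_2=F_2-\sigma_2U_j$ is Lipschitz continuous along the first characteristic.
Variation of constants gives
\begin{equation}\label{eq:transport}
\Delta U_j(x)=(1+O(\eta))\Delta U_j(x_0)+O(h).
\end{equation}
Put $u_j:=U_j(\cdot,0)$. The first equation in \eqref{eq:riccati} now yields
\begin{equation}\label{eq:onearc}
[\log\varphi_j']=(-\alpha\ell_j+O(\eta))[u_j]+O(h).
\end{equation}

If both characteristics start on the initial line, then $\Delta U_j=O(h)$.
Indeed, $U_j$ is Lipschitz continuous on that line and along characteristics, so \eqref{eq:transport} applies with $\Delta U_j(x_0)=O(h)$.
If only one of them starts there, we split the increment at the characteristic through $(0,0)$.
In all cases
\[
[U_j(\cdot,\ell_j)]=(1+O(\eta))[u_j\circ\max\{\vartheta_j,0\}]+O(h).
\]
At a node $\nu\ne\nu_0$ we differentiate $R\out=\Psi_\nu(R\In,q_\nu)$ in time.
The increments of $U\out$ and $U\In$ then satisfy \eqref{eq:lincc}, with errors $O(\eta)$ in the coefficients and an additive error $O(h)$.
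At $\nu_0$ we have $[U\out]=a[B]+O(h)$.
Iterating these relations backwards in time, we obtain after finitely many steps \eqref{eq:output} and
\[
[u_j]=a\sum_{w'}\big(\omega(w'j)+O(\eta)\big)[B\circ\vartheta_{w'}]+O(h).
\]
Together with \eqref{eq:onearc} and the chain rule this proves \eqref{eq:doppler}.
Since $B\in C^{\theta'}$, these formulas bound $(y^R)'$ and $\varphi_j'$ in $C^{\theta'}$.
The remaining bounds follow by composition and inversion.
\end{proof}

\subsection{Decorrelation of echoes}
The maps $\vartheta_w$ depend on the unknown solution and on $B$ itself.
We therefore need a property of $B$ that holds for all such changes of time simultaneously.
Fix $\theta'\in(0,\theta)$ and $\zeta\in(0,1)$ with
\begin{equation}\label{eq:exponents}
\theta'(1+\theta')(1-\zeta)>\theta .
\end{equation}
This holds whenever $\theta'$ is close to $\theta$ and $\zeta$ is close to zero.
From now on $h$ is a negative power of two and $H:=h^{1-\zeta}$.

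\begin{lem}\label{lem:noise}
Let $\omega_1,\dots,\omega_n\in\mathbb R$ and $I_0\subset\{1,\dots,n\}$ satisfy $\sum_{i\in I_0}\omega_i\ne0$.
There are $\eta_0,K,c_0>0$, depending only on these data and on $\theta$, such that almost every path $B$ has the following property.
For every $\Lambda>0$ there is $h_0>0$ such that
\[
\sup_{|t-t_0|\le H}\Big|\sum_{i=1}^n\tilde\omega_i(t)\big(B(\psi_i(t+h))-B(\psi_i(t))\big)\Big|\ge c_0h^\theta
\]
for all $h\le h_0$, all $t_0$, all functions $\tilde\omega_i$ with $|\tilde\omega_i-\omega_i|\le\eta_0$, and all $\psi_i:[t_0-2H,t_0+2H]\to[-3T,3T]$ that satisfy
\begin{itemize}
\item[(i)] $|\psi_i'-1|\le\eta_0$ and $\|\psi_i'\|_{C^{\theta'}}\le\Lambda$ for all $i$,
\item[(ii)] $\psi_i(t_0)\ge1/\Lambda$ and $|\psi_i(t_0)-\psi_{i'}(t_0)|\ge Kh$ for all $i\in I_0$ and $i'\notin I_0$.
\end{itemize}
\end{lem}

\begin{proof}
We may take $t_0=0$.
Consider two increments of $B$ over intervals of length at most $2h$ whose left ends have distance $d$.
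By the covariance formula of $B$ and $2-2\theta\ge1$, their covariance has modulus at most
\begin{equation}\label{eq:cov}
Ch^{2\theta}\min\{1,h/d\}.
\end{equation}
For an affine map $l$ with $|l(0)|\le3T$ and slope in $[\frac12,2]$, put
\[
D_l(t):=B(l(t+h))-B(l(t)),\qquad\langle f,g\rangle:=\frac1{2Hh^{2\theta}}\int_{-H}^Hfg\,dt .
\]
We first show that, almost surely,
\begin{equation}\label{eq:lln}
\sup_{l,\tilde l}\big|\langle D_l,D_{\tilde l}\rangle-\mathbb E\langle D_l,D_{\tilde l}\rangle\big|\to0\qquad(h\to0).
\end{equation}
By Wick's formula and \eqref{eq:cov}, the variance of $\langle D_l,D_{\tilde l}\rangle$ is at most $C(h/H)^{1/2}=Ch^{\zeta/2}$.
On the closed span of the polynomials of degree at most two in a Gaussian family, all $L^r$-norms with $2\le r<\infty$ are equivalent \cite[Theorem~5.10]{Janson}.
A deviation larger than $h^{\zeta/8}$ therefore has probability $O(h^N)$ for every $N$.
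By the Borel--Cantelli lemma, \eqref{eq:lln} holds for the $O(h^{-12})$ pairs whose coefficients lie on a grid of mesh $h^3$.
Rounding to this grid changes $D_l$ by $O(h^{3\theta'})=o(h^\theta)$.
This proves \eqref{eq:lln}.

Now let $l_i$ be the tangent of $\psi_i$ at $0$, and put $D_i:=D_{l_i}$ and $Q:=\sum_{i\in I_0}\omega_iD_i$.
For small $h$ we have $Q(t)=\int f\,dB$ with a step function $f$ on $(0,\infty)$.
Its support has measure at most $\mu:=2nh$, and $|\int f|\ge\frac h2|\sum_{I_0}\omega_i|$ if $\eta_0$ is small.
We use the formula
\[
\mathbb E\Big|\int f\,dB\Big|^2=c_\theta\int|\hat f(\xi)|^2|\xi|^{1-2\theta}d\xi,\qquad c_\theta>0,
\]
see \cite{PT}.
We have $|\hat f|^2\le\mu\|f\|_{L^2}^2$ and $\int|\hat f|^2=2\pi\|f\|_{L^2}^2$, so more than half of the last integral comes from $|\xi|\ge1/\mu$.
Hence
\[
\mathbb EQ(t)^2\ge c_\theta\mu^{2\theta-1}\|f\|_{L^2}^2\ge c_\theta\mu^{2\theta-2}\Big(\int f\Big)^2\ge c_1h^{2\theta}
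\]
with $c_1>0$. Thus $\mathbb E\langle Q,Q\rangle\ge c_1$, while $\mathbb E\langle D_i,D_i\rangle\le2$ for all $i$.

Let $i\in I_0$, $i'\notin I_0$ and $K\ge4$.
The affine function $l_i-l_{i'}$ has modulus at least $Kh$ at $0$.
So the subset of $[-H,H]$ on which its modulus is below $\sqrt Kh$ has measure at most $4H/\sqrt K$.
By \eqref{eq:cov}, $|\mathbb E\langle D_i,D_{i'}\rangle|\le C/\sqrt K$.
Put $Z:=\sum_{i=1}^n\omega_iD_i$.
For large $K$ and small $h$, \eqref{eq:lln} gives $\langle Z,Q\rangle\ge c_1/2$ and $\langle D_i,D_i\rangle\le3$.
Therefore $\langle Z,Z\rangle^{1/2}\ge c_2>0$.

Finally, $|\psi_i-l_i|\le\Lambda(2H)^{1+\theta'}$, so that $B\circ\psi_i-B\circ l_i=o(h^\theta)$ by \eqref{eq:exponents}.
The sum in the assertion thus differs from $Z$ by at most $\eta_0\sum_i|D_i|+o(h^\theta)$.
For small $\eta_0$ the assertion follows with $c_0=c_2/2$.
\end{proof}

\subsection{Recovery of the echo times}
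The two echoes that pass through a cycle in opposite directions have the same length and the same weight.
We distinguish them by means of \eqref{eq:doppler}.
For $w=j_1\dots j_n$ and $\tau\in\mathbb R$, let $\Omega_w(\tau)$ be the sum of the coefficients $\ell_{j_i}\omega(w'j_i)$ over those terms of \eqref{eq:doppler} whose \emph{shift} $|j_1\dots j_{i-1}|-|w'|$ equals $\tau$.

\begin{lem}\label{lem:graph}
Let $w=w_j$.
The only echoes of length $|w|$ are $w$ and $\bar w$.
If $w\ne\bar w$, there is $\tau_*>0$ with $\Omega_w(\tau_*)\ne\Omega_{\bar w}(\tau_*)$.
\end{lem}

\begin{proof}
By (G2), an echo of length $|w|$ uses every edge as often as $w$ does.
It crosses each doubly used edge once outwards and once inwards.
So it runs out along these edges, passes through the cycle (if there is one) in one of the two directions, and returns.
This is the first assertion.

Let $w\neq\bar w$.
The steps on the stem contribute equally to $\Omega_w$ and $\Omega_{\bar w}$, so we consider only the steps on the cycle.
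Let $j_i$ be such a step in either of the two routes, and let $\nu_i$ be its origin.
The largest shift that occurs for this step is
\[
\tau_i:=|j_1\dots j_{i-1}|-|A_{\nu_i}|\ge0 .
\]
It occurs only for $w'=A_{\nu_i}$, and its coefficient is not zero.
We have $\tau_i\ge\tau_{i-1}$, with equality only if $j_{i-1}$ is the last arc of $A_{\nu_i}$.

Let $L_c$ be the length of the cycle.
If a route completes the cycle with the edge that is not in the tree, then $\tau_i=0$ for all its steps on the cycle.
If it completes the cycle with an edge $e$ of the tree, then its last step on the cycle has $\tau_i=L_c-2\ell^e$.
This is strictly larger than all earlier values, because the last arc of $A_{\nu_i}$ lies on $e$ and $j_{i-1}$ does not.
At least one of $w,\bar w$ is of the second kind, and different edges have different lengths by (G2).
So the largest $\tau_i$ among the steps of both routes on the cycle is positive and is attained exactly once.
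We take this value as $\tau_*$.
\end{proof}

\begin{lem}\label{lem:times}
There is $\eta>0$ such that the following holds for almost every $B$.
For all $a\ne0$, $M>0$ and $0<\kappa<(1+\theta)^{-2}$ there is $C>0$ such that
\[
\|\varphi^R_{w_j}-\varphi^S_{w_j}\|_{L^\infty(J)}\le C\|Y\|_{L^\infty(0,T)}^\kappa
\]
for all arcs $j$ and all $(\eta,M)$-admissible solutions $R,S$ with the same $b$.
The offtakes of $R$ and $S$ may differ.
\end{lem}

\begin{proof}
We apply Lemma~\ref{lem:noise} to finitely many lists of coefficients, which are determined by $G$ and $T$.
We use common constants $\eta_0,K,c_0$ for all of them.
We choose $\eta$ such that all terms $O(\eta)$ are smaller than $\eta_0$, and smaller than a quarter of every gap between the finitely many lengths and shifts that occur.
This choice does not depend on $\theta'$ and $\zeta$.
The bound $\Lambda$ is supplied by Lemma~\ref{lem:prop}.
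After enlarging $C$ we may assume that $\|Y\|_\infty$ is small.
By interpolation,
\begin{equation}\label{eq:interp}
\|Y'\|_\infty\le C\|Y\|_\infty^{\theta'/(1+\theta')}.
\end{equation}
Let $w=w_j$ and $J':=[L/2,T-9L]$.

\emph{Step 1: Echo times up to orientation.}
Let $s\in J'$ and $t_0:=\varphi_w^R(s)$.
Suppose that both $\vartheta^S_w(t_0)$ and $\vartheta^S_{\bar w}(t_0)$ have distance at least $2Kh$ from $s$, where $h$ is small.
Subtract the expansions \eqref{eq:output} for $R$ and $S$.
Let $I_0$ consist of the term with $\vartheta^R_w$, together with the term with $\vartheta^R_{\bar w}$ if $\bar w\ne w$ and $|\vartheta^R_{\bar w}(t_0)-s|<Kh$.
The coefficients in $I_0$ add up to $\omega(w)$ or $2\omega(w)$.
By Lemma~\ref{lem:graph}, all echoes other than $w,\bar w$ have a different length, so condition (ii) holds.
Lemma~\ref{lem:noise} gives
\[
2\|Y'\|_\infty\ge c_0|a|h^\theta-Ch\ge\tfrac12c_0|a|h^\theta .
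\]
This is false if $h^\theta$ exceeds a fixed multiple of $\|Y'\|_\infty$.
Consequently,
\begin{equation}\label{eq:unordered}
\min\big\{|\varphi^R_w-\varphi^S_w|,\,|\varphi^R_w-\varphi^S_{\bar w}|\big\}\le\varepsilon_1:=C\|Y'\|_\infty^{1/\theta}\qquad\text{on }J' .
\end{equation}

\emph{Step 2: Orientation.}
Let $w\ne\bar w$ and $s\in J$.
Subtract \eqref{eq:doppler} for $S$ and $\bar w$ from \eqref{eq:doppler} for $R$ and $w$.
In a term with shift $\tau$, the argument of $B$ is $t+\tau+O(\eta)$.
Let $I_0$ consist of all terms with shift $\tau_*$.
Their coefficients have a nonzero sum by Lemma~\ref{lem:graph}.
We apply Lemma~\ref{lem:noise} with $t_0=s$.
For small $h$ it shows that $f:=\varphi^R_w-\varphi^S_{\bar w}$ satisfies $|f'|\ge c_3h^\theta$ at some point of $[s-2H,s+2H]$, with $c_3>0$.
Since $f'$ is bounded in $C^{\theta'}$, half of this lower bound persists on an interval whose length is of order $h^{\theta/\theta'}$.
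Hence, with $c_4>0$,
\[
\max_{|t-s|\le3H}|f(t)|\ge c_4h^{\theta+\theta/\theta'} .
\]
If the right-hand side exceeds $\varepsilon_1$, then \eqref{eq:unordered} gives $|\varphi^R_w-\varphi^S_w|\le\varepsilon_1$ at the point of the maximum.
It follows that $|\varphi^R_w-\varphi^S_w|(s)\le\varepsilon_1+CH$.
We take the smallest such $h$, or let $h\to0$ if $\varepsilon_1=0$, and obtain
\[
\|\varphi^R_w-\varphi^S_w\|_{L^\infty(J)}\le C\varepsilon_1^{(1-\zeta)/(\theta+\theta/\theta')} .
\]
For $w=\bar w$ this is already contained in \eqref{eq:unordered}.

By \eqref{eq:interp}, the resulting power of $\|Y\|_\infty$ is
\[
\frac{\theta'}{\theta(1+\theta')}\cdot\frac{1-\zeta}{\theta+\theta/\theta'} .
\]
It tends to $(1+\theta)^{-2}$ as $(\theta',\zeta)\to(\theta,0)$.
A sequence of such pairs suffices, so the exceptional set of paths is a null set that does not depend on $\kappa$.
\end{proof}

\subsection{Synchronization in finite time}
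We can now prove the main result.

\begin{thm}\label{thm:main}
Assume (G1), (G2) and \eqref{eq:gnl}, and let $T_0$ be as in Theorem~\ref{thm:obs}.
For $T\ge T_0$ and $\theta\in(0,\frac12]$ there is $\eta>0$ such that almost every path $B$ has the following property.
For all $a\ne0$, $M>0$ and $0<\kappa<(1+\theta)^{-2}$ there is $C>0$ such that any two $(\eta,M)$-admissible solutions with the same $b$ and $q_\nu$ satisfy
\begin{equation}\label{eq:main}
\max_{0\le t\le T}\|(R-S)(t,\cdot)\|_{L^2(\E)}\le C\,\|y^R-y^S\|_{L^\infty(0,T)}^\kappa .
\end{equation}
In particular, if $R$ is $(\eta,M)$-admissible, then the error of the observer \eqref{eq:fit} on $[0,T]$ is at most $C(2\varepsilon)^\kappa$.
For $\varepsilon=0$ the observer coincides with the original system for as long as the classical solution exists.
\end{thm}

\begin{proof}
Insert Lemma~\ref{lem:times} into Theorem~\ref{thm:obs}.
Since $Y$ is bounded and $\kappa<1$, we also have $\|Y\|_{L^2}\le C\|Y\|_\infty^\kappa$, and \eqref{eq:main} follows.
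Condition \eqref{eq:fit} implies $\|Y\|_\infty\le2\varepsilon$.
The last assertion follows from the uniqueness of classical solutions.
\end{proof}

\begin{remark}
The time $T_0$ and the radius $\eta$ do not depend on the amplitude $a$.
The fluctuation may therefore be much smaller than the state that it reveals.
The constant $C$ does depend on $a$.
Brownian motion gives all exponents below $4/9$, and the exponent approaches one as $\theta\to0$.
\end{remark}

\begin{remark}
For a linear model, $R-S$ does not depend on $b$, so no incoming signal can reduce the number of measurement points found in \cite{GK}.
Note also that Theorem~\ref{thm:main} concerns the observer with the selection step \eqref{eq:fit}.
We do not claim convergence without this step, and we do not address its computational cost.
\end{remark}

\section{Synchronization for unknown offtakes}\label{sec:off}
Knowledge of the offtakes may itself be regarded as a measurement.
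We show that it is needed only during an initial phase.
We enlarge $T_0$, if necessary, such that $T_0\ge(12+6|\V|)L$.

\begin{thm}\label{thm:offtakes}
Assume (G1), (G2) and \eqref{eq:gnl}.
For $T\ge2T_0$ and $\theta\in(0,\frac12]$ there is $\eta>0$ such that the following holds for almost every $B$, all $a\ne0$ and all $M>0$.
Let $R$ and $S$ be $(\eta,M)$-admissible solutions with the same $b$, whose offtakes agree on $[0,T_0]$.
If $y^R=y^S$ on $[0,T]$, then $R=S$ on $[0,T-T_0]$, and the offtakes at all nodes agree on this interval.
\end{thm}

\begin{proof}
Theorem~\ref{thm:main}, applied on $[0,T_0]$, gives $\delta=0$ for $t\le T_0$.
Lemma~\ref{lem:times} gives $\varphi^R_{w_j}=\varphi^S_{w_j}$ on $J$.
Put $T_\nu:=T-(12+6n_\nu)L$, where $n_\nu$ is the number of arcs of $A_\nu$.
We show by induction along the tree that $\delta=0$ on the edges of $A_\nu$ up to time $T_\nu$.
For $\nu=\nu_0$ there is nothing to prove.

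Suppose that the claim holds for $\nu$, and let $A_{\nu'}=A_\nu j$.
The values of $\Pi$ for $R$ and $S$ agree at $\nu$ up to time $T_\nu$.
This follows from \eqref{eq:cc}, or from \eqref{eq:bc} if $\nu=\nu_0$.
At $\nu$ we thus have $\delta_j+\delta_\bj=O(\eta|\delta|)$, and hence
\begin{equation}\label{eq:reflect}
|\delta_j(t,\nu)|\le2|\delta_\bj(t,\nu)|,\qquad t\le T_\nu .
\end{equation}
Let $z(t):=\delta_\bj(t,\nu')$ and $z^*(t):=\max_{s\le t}|z(s)|$, and fix $t\in[T_0,T_{\nu'}]$.
On the edge of $j$, consider the region below the characteristic of $R_\bj$ that leaves $\nu'$ at time $t$.
Backward characteristics of both families stay in this region.
By \eqref{eq:along} and \eqref{eq:reflect}, we have $|\delta|\le Cz^*(t)$ there, since $\eta$ is small.

The echo $w_j$ of $R$ that is reflected at $\nu'$ at time $t$ was emitted at a time in $J$.
The echo of $S$ with the same time of emission returns to $\nu_0$ at the same time.
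As $R=S$ on the edges of $A_\nu$, both echoes pass $\nu$ simultaneously, on the way out and on the way back.
So \eqref{eq:delay}, applied to the route $j\bj$, gives
\[
X_j\big((\varphi_j^R)^{-1}(t)\big)+X_\bj(t)=O(\eta z^*(t)).
\]
The left-hand side consists of four integrals.
The integral of $\alpha\delta_\bj$ along the returning characteristic equals $\alpha\ell_jz(t)+O(\eta z^*(t))$.
In the other three we trace the integrand back to $\nu'$, using \eqref{eq:along} and \eqref{eq:reflect}.
This bounds it by $Cz^*(t-\xi)+C\eta z^*(t)$, where $\xi$ is the distance from $\nu'$ on the way out and the distance from $\nu$ on the way back.
Hence
\[
|z(t)|\le C\int_0^tz^*(s)\,ds+C\eta z^*(t).
\]
For $t\le T_0$ this holds trivially.
We take the maximum over time and absorb the last term.
Gronwall's lemma then gives $z=0$ on $[0,T_{\nu'}]$.
So $\delta=0$ on the edge of $j$ up to time $T_{\nu'}$, which completes the induction.

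Since $T_\nu\ge T-T_0$ for all $\nu$, the values of $\Pi$ agree at all nodes up to time $T-T_0$.
On an edge outside the tree, \eqref{eq:reflect} therefore holds at both ends.
Together with \eqref{eq:along} and the vanishing initial data, this gives $\delta=0$ on these edges as well.
The offtakes agree by \eqref{eq:cc}.
\end{proof}

\end{document}
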